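# When Must Curvature Be Revealed? Minimax Bandit Convex Optimization with Heterogeneous Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial bandit convex optimization when each loss has its own smoothness parameter. Luo, Zhang and Zhao (2022) showed how to exploit strong convexity that is reported after each decision. They asked about other curvature parameters, and about curvature that is not reported at all. We show that, for smoothness, the timing of the report changes the minimax regret polynomially. On the $d$-dimensional ball we determine this regret, up to logarithmic factors, for every list of smoothness parameters and for three timings: before the decision, after it, and never. For example, if $T\ge d^6$ and all but $d^2\sqrt T$ of the $T$ losses are affine, the three rates are $d\sqrt T$, $d^{4/3}\sqrt T$ and $d^{3/2}\sqrt T$. The general formula for the middle timing is for adaptive adversaries. The other two formulas, and this example, also hold for oblivious ones.

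## 1 Introduction

In bandit convex optimization, a learner picks points $x_1,\dots,x_T$ and sees only the values $f_t(x_t)$ of convex losses chosen by an adversary. On the unit ball, regret $\tilde O(d^{3/2}\sqrt T)$ is always achievable (Bakhtiari et al., 2026). It improves to $\tilde O(d\sqrt T)$ for smooth and strongly convex losses (Hazan and Levy, 2014).

Luo et al. (2022) found that guarantees of the second kind are robust. They survive about $T^{3/4}$ rounds without strong convexity, even if the learner is told the curvature of a round only after acting. Their conclusion raises two questions. Does the theory extend to heterogeneous smoothness? And can one do without the report?

We determine how far such an extension can go. The smoothness of $f_t$ may be reported *early* (before $x_t$ is chosen), *late* (afterwards, as in their protocol), or *never*.

**Table 1.** Minimax regret divided by $d\sqrt T$, up to logarithms, when $M\le T/d$ losses may be nonsmooth and $k\ge1$. All entries hold for both oblivious and adaptive adversaries, except the starred one, where our oblivious lower bound has exponent $2/7$.

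| Setting | $M$ | Early | Late | Never |
|---|---|---|---|---|
| The other losses are affine (Corollary 5) | $kd\sqrt T$ | $1$ | $\min\{k^{1/3},\sqrt d\}$ | $\min\{k^{1/2},\sqrt d\}$ |
| The others are smooth, and all are strongly convex (Corollary 6) | $k\sqrt d\,T^{3/4}$ | $1$ | $\min\{k^{2/5},\sqrt d\}^*$ | $\min\{k^{2/3},\sqrt d\}$ |

- Theorem 4 gives the minimax regret in all three models, for every list of smoothness parameters and every common level of strong convexity.
- The late report cannot be dropped, and it cannot replace an early one. Both gaps are polynomial in $d$, even against oblivious adversaries.
- With late reports and strong convexity, the number of nonsmooth rounds that can be tolerated is of order $\sqrt d\,T^{3/4}$. A vanishing fraction of such rounds can erase the whole benefit of curvature.

**Techniques.** Our hard instances give different jobs to different rounds. Rare nonsmooth rounds make exploration expensive, while frequent smooth rounds carry the information about the comparator. Each curved loss is lowered at the comparator in a way that the learner almost never sees. For the upper bound, the learner explores at several radii with different frequencies. The late report then tells it which observations are reliable.

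**Related work.** Adaptation to heterogeneous strong convexity goes back to Bartlett et al. (2007). The lower bound $d\sqrt T$ is classical (Dani et al., 2008; Shamir, 2013). Rajaraman and Han (2026) proved $\Omega(\min\{\sqrt d\,T^{3/4},d^{4/3}\sqrt T\})$ for a fixed noisy Lipschitz loss, using steep walls that obstruct exploration. As reported by He and Zhang (2026), mt0-svg (2026) obtained $\Omega(d^{3/2}\sqrt T/\log d)$ for $T\ge d^{10}$ in the adaptive model. That work builds on the hidden-minimizer construction of Bakhtiari et al. (2025), and the idea of hiding a minimizer comes from this line of work. Applied to the $M$ nonsmooth rounds of Table 1, these bounds give at most $d^{3/2}\sqrt M\le d\sqrt T$, so they do not separate any of its columns.

Our upper bound follows the information-theoretic method of Russo and Van Roy (2016), Bubeck et al. (2015) and Lattimore (2020). It also uses outlier removal in the style of Dunagan and Vempala (2004), and a version of the regret-switching lemma of Bakhtiari et al. (2026). We prove the versions that we need.

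## 2 Preliminaries and Problem Setup

A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. The value $\beta=\infty$ imposes no condition.

**Problem setup.** The domain is the unit ball $\mathbb B\subset\mathbb R^d$, and $T\ge d^2$. The learner knows a number $\sigma\in[0,1]$ and a *profile* $\infty\ge b_1\ge\dots\ge b_T\ge\sigma$. In round $t$ the adversary chooses $\beta_t\ge\sigma$ and
$$f_t(x)=g_t(x)+\tfrac\sigma2\|x\|^2,$$
where $g_t:\mathbb R^d\to\mathbb R$ is convex, $1$-Lipschitz and $\beta_t$-smooth, with $|g_t(0)|\le1$. Thus $f_t$ is $\sigma$-strongly convex and $2\beta_t$-smooth. For every $n$, the $n$-th largest of $\beta_1,\dots,\beta_T$ must be at most $b_n$.

The learner plays $x_t\in\mathbb B$ and observes $f_t(x_t)$. It is told $\beta_t$ early, late or never. An *adaptive* adversary may use $x_1,\dots,x_{t-1}$ to choose $(g_t,\beta_t)$, and an *oblivious* one may not.

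**Example.** Suppose that most users of a service are scored by a smooth loss and a few by a hinge loss. The three models describe whether a user's type is known on arrival, logged afterwards, or kept private.

**Objective.** As in Luo et al. (2022), the regret is $\max_{u\in\mathbb B}\mathbb E\sum_t(f_t(x_t)-f_t(u))$. Its minimax values against adaptive adversaries are $\mathrm{Reg}_{\rm early}\le\mathrm{Reg}_{\rm late}\le\mathrm{Reg}_{\rm never}$.

**Notations.** Let $\ell=\ln(2T)$ and $\|x\|_D^2=x^\top Dx$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants and powers of $\ell$. We put
$$\omega_t(\delta)=\min\{\beta_t\delta^2,\delta\},\qquad B_n(\delta)=n\min\{b_n,1/\delta\}.$$
As $\delta$ decreases, $B_n(\delta)$ does not decrease, and $\delta^2B_n(\delta)$ decreases continuously to zero. Also $\omega_t(c\delta)\le\max\{1,c^2\}\,\omega_t(\delta)$.

## 3 Minimax Regret with Heterogeneous Smoothness

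**Review of the one-point tradeoff.** A gradient method that explores at radius $\delta$ pays about $\omega_t(\delta)$ in round $t$. Over $N$ rounds, the variance of its estimates costs about $\min\{d\sqrt N/\delta,\ d^2/(\sigma\delta^2)\}$. If the first costs add up to $B\delta^2$, balancing gives the first two entries of
$$\Phi(N,B)=\min\Big\{(d^2NB)^{1/3},\ d\sqrt{B/\sigma},\ d^{3/2}\sqrt N\Big\},$$
where the second entry is infinite if $\sigma=0$. Our rates are expressed through
$$\Psi(P,M,N)=\sup_{0<\delta\le1}\min\big\{\delta^2B_P(\delta),\ \Phi(N,B_M(\delta))\big\}.$$
Informally, $P$ rounds carry the signal, $M$ rounds penalize exploration, and $N$ rounds add noise that the learner cannot filter out.

### 3.1 Proposed Construction and Main Theorem

Let $W(z)=\sqrt{1+\|z\|^2}$. The learner will see rescaled copies of
$$V_a(z)=W(z)-1-\langle a,z\rangle/W(z).$$
The first part charges for leaving the origin. The second carries the signal $a$. It saturates, so a distant query is no more informative than one at unit distance. The following lemma lowers $V_a$ at a point $e$ without changing it in directions nearly orthogonal to $e$.

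**Lemma 1.** *Let $\|a\|\le1/8$, $\langle a,e\rangle\le1/2$ and $\tau\ge0$. There is a convex, $32$-smooth, $2$-Lipschitz function $h_{a,e}$ on $\mathbb R^d$ such that*
$$h_{a,e}(e)\le-\langle a,e\rangle+16\tau^2,\qquad h_{a,e}(z)=V_a(z)\ \text{ whenever } |\langle e,z\rangle|\le\tau\|z\|.$$

Next, a standard Assouad-type argument shows that the learner's gain from a weak signal is at most proportional to its exploration.

**Lemma 2.** *Let $v$ be uniform on $\{\pm\rho/\sqrt d\}^d$. In each of $n$ rounds, a learner takes an action that determines a vector $\chi_t$, and receives an observation. Suppose that, given the past and the action, the laws of this observation under any $v$ and $v'$ have KL divergence at most $\kappa^2\langle v-v',\chi_t\rangle^2$. Then*
$$\sum_t\mathbb E\langle v,\chi_t\rangle\le\frac{2\kappa\rho^2\sqrt n}{d}\sum_t\mathbb E\|\chi_t\|^2 .$$

We center the losses along a martingale that leads to the comparator, and interleave two kinds of rounds at random. This gives the next lemma, in which $B_n$ stands for $B_n(\delta)$.

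**Lemma 3.** *In every model, an oblivious adversary forces regret $\gtrsim d\sqrt T$. Moreover, let $M\le N\le T$, $\delta\in(0,1]$ and $0<R\le\min\{\delta^2B_M,\Phi(N,B_M)\}$. An adversary forces regret $\gtrsim R$ in each of these cases:*

- *(a) $R=\delta^2B_M$, and either reports are never given or $M=N$;*
- *(b) reports are late and $\delta=1$;*
- *(c) reports are late and $RB_M\le\delta^2B_N^2$;*
- *(d) reports are late and $R=\delta^2B_N$.*

*The adversary is oblivious in cases (a)–(c).*

Appendix A proves these lemmas and deduces the lower bounds in our main theorem. Section 4 supplies the upper bounds.

**Theorem 4.** *For every $d$, $T\ge d^2$, $\sigma\in[0,1]$ and profile,*
$$\begin{aligned}
\mathrm{Reg}_{\rm early}&\asymp d\sqrt T+\max_{N}\Psi(N,N,N),\\
\mathrm{Reg}_{\rm late}&\asymp d\sqrt T+\max_{M\le N}\Psi(N,M,N)+\max_M\Phi(T,B_M(1)),\\
\mathrm{Reg}_{\rm never}&\asymp d\sqrt T+\max_M\Psi(M,M,T),
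\end{aligned}$$
*where $M,N\in\{1,\dots,T\}$. Oblivious adversaries force every term, except possibly $\Psi(N,M,N)$ with $M<N$.*

### 3.2 Implications of Theorem 4

First, we mix general convex losses into a sequence of affine ones. All corollaries are proved in Appendix A.5.

**Corollary 5 (Mostly affine losses).** *Let $\sigma=0$, with $b_n=\infty$ for $n\le M$ and $b_n=0$ otherwise. Suppose $d\sqrt T\le M\le T/d$. Against either kind of adversary, the early, late and never rates are*
$$d\sqrt T,\qquad \min\{(d^2MT)^{1/3},\,d^{3/2}\sqrt T\},\qquad \min\{\sqrt{dM}\,T^{1/4},\,d^{3/2}\sqrt T\}.$$

A learner with late reports can tolerate $d\sqrt T$ exceptional rounds by ignoring them. The corollary shows that no method tolerates substantially more.

Second, we consider strongly convex losses.

**Corollary 6 (Mostly smooth losses).** *Let $\sigma=1$, with $b_n=\infty$ for $n\le M$ and $b_n=1$ otherwise. Suppose $\sqrt d\,T^{3/4}\le M\le T/d$. The early, late and never rates are*
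$$d\sqrt T,\qquad \min\{(d^4M^2T)^{1/5},\,d^{3/2}\sqrt T\},\qquad \min\{(dM)^{2/3},\,d^{3/2}\sqrt T\}.$$
*Against oblivious adversaries, the first and third rates are unchanged, and the second is $\gtrsim\min\{(d^3MT)^{2/7},d^{3/2}\sqrt T\}$.*

Finally, the late report has no minimax value when all the parameters are bounded.

**Corollary 7 (Bounded smoothness).** *If $b_1\le1$, the late and never rates are both $\asymp d\sqrt T+\Phi(T,\sum_nb_n)$, against either kind of adversary.*

## 4 Matching Upper Bounds

We sort the rounds into a few classes by smoothness. Class $i\ge1$ has a radius $\delta_i$ at which its gradients can be estimated with acceptable bias. This radius may be expensive in rougher rounds, so it is used only with frequency $q_i$. Classes with few rounds are merged into class $0$, for which smoothness is not used.

**Lemma 8.** *Suppose that each round has a label $i_t\in\{0,\dots,J\}$, fixed before the decision and reported after it, where $J=O(\ell)$. Suppose that at most $4N_i$ rounds have label $i$. Let $R\ge d\sqrt T$ and $d^3N_0\le R^2$. Assume that for each $i\ge1$ there are known $\delta_i,q_i\in(0,1]$ for which the following always hold:*

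1. *$\sum_{t:i_t=i}\omega_t(\delta_i)+q_i\sum_t\omega_t(\delta_i)\lesssim R$.*
2. *$N_i\ge d$, $\ \sigma N_i\delta_i^2\le R$, and $d^2/(q_i\delta_i^2)\le\max\{R^2/N_i,\ \sigma R\}$.*
3. *If $N_0>0$, then $\omega_t(r/\sqrt d)\le\omega_t(\delta_i)+\sigma r^2$ whenever $i_t=i$ and $0<r\le1$.*

*Then some learner has regret $\lesssim R$ against every adaptive adversary.*

Appendix B proves the lemma and chooses its parameters for each model. The proof uses the minimax theorem, so it does not give an efficient algorithm.

## 5 Conclusion

The value of knowing a loss's smoothness depends on when it becomes known, and Theorem 4 quantifies this for every profile. The late rate against oblivious adversaries remains open in general. In the second row of Table 1, its exponent lies between $2/7$ and $2/5$. It is also open whether the late rate can be attained efficiently without knowing the profile, and what happens when the Lipschitz constants vary too.

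## A Omitted Details for Section 3

Both appendices use the standard inequality
$$\tfrac12\int\frac{(dP-dP')^2}{dP+dP'}\le\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le \mathrm{KL}(P\|P').\tag{1}$$

### A.1 Proof of Lemma 1

Write $\chi=z/W$, $s=\|\chi\|$ and $Q=\nabla^2W=(I-\chi\chi^\top)/W$. Then $1/W=\sqrt{1-s^2}$ and $W^{-3}I\preceq Q\preceq W^{-1}I$. We have $\nabla V_a=\chi-Qa$ and
$$\zeta^\top\nabla^2V_a\,\zeta=\Big(1+\frac{\langle\chi,a\rangle}W\Big)\|\zeta\|_Q^2+\frac2W\langle\chi,\zeta\rangle\,a^\top Q\zeta .$$
Since $|\langle\chi,\zeta\rangle|\le W^{3/2}\|\zeta\|_Q$ and $\|a\|_Q\le W^{-1/2}\|a\|$, this lies within $(1\pm3\|a\|)\|\zeta\|_Q^2$. So $V_a$ is convex, $2$-smooth and $2$-Lipschitz.

Let
$$G(z)=-\langle a,z\rangle+16\tau^2+16\|z-e\|^2,$$
and let $h_{a,e}$ be the largest convex function below $\min\{V_a,G\}$. Its conjugate is $\max\{V_a^*,G^*\}$, which is $\frac1{32}$-strongly convex and has domain inside $2\mathbb B$. Hence $h_{a,e}$ is $32$-smooth and $2$-Lipschitz. Also $h_{a,e}(e)\le G(e)$, which is the claimed bound at $e$.

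Now let $|\langle e,z\rangle|\le\tau\|z\|$. It suffices to show that the tangent plane of $V_a$ at $z$ lies below $G$. Using $Qz=(1-s^2)\chi$, the value of this plane at $e$ is
$$\frac{1-\langle a,e\rangle}{W}-1+\langle\chi,e\rangle\Big(1+\frac{\langle a,\chi\rangle}W\Big)-s^2\langle a,\chi\rangle\ \le\ -\langle a,e\rangle-\frac{s^2}4+2\tau s+\frac{s^2}8 .$$
The plane lies below $G$ exactly when this value plus $\|\nabla V_a(z)+a\|^2/64$ is at most $G(e)$. We have $\|\nabla V_a(z)+a\|\le s+(1-W^{-3})/8\le2s$. The claim follows from $-s^2/16+2\tau s\le16\tau^2$. ∎

### A.2 Proof of Lemma 2

Let $\mathcal S=\sum_t\mathbb E\|\chi_t\|^2$. Fix all coordinates of $v$ except the $i$-th, and let $P,P'$ be the two laws of the transcript. The posterior mean of $\operatorname{sign}(v_i)$ has second moment equal to the left side of (1). Average the two KL divergences and use the chain rule. This bounds the second moment by $(4\kappa^2\rho^2/d)\sum_t\mathbb E\chi_{t,i}^2$.

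Conditioning on less information only lowers it. Summing over $i$, the posterior mean $\bar v_t$ of $v$ before round $t$ satisfies $\mathbb E\|\bar v_t\|^2\le4\kappa^2\rho^4\mathcal S/d^2$. Since $\mathbb E\langle v,\chi_t\rangle=\mathbb E\langle\bar v_t,\chi_t\rangle$, Cauchy–Schwarz finishes the proof. ∎

### A.3 Proof of Lemma 3

Let $\gamma=c/\ell$ for a small universal $c$, and let $\xi_t\sim N(0,\gamma)$ be independent. Our adversaries draw the comparator $u$ and all other randomness before play. It therefore suffices to bound the regret against $u$ on average over this draw.

**The bound $d\sqrt T$.** Put $\mu=d\sqrt{\gamma/T}/4$ and $\bar\mu=\max\{\mu,\sigma\}$. Take $g_t(x)=\xi_t-\langle v,x\rangle$ and $\beta_t=\sigma$, with $v$ as in Lemma 2 and $\rho^2=\mu\bar\mu$. By that lemma with $\kappa=\gamma^{-1/2}$, the learner's expected loss is at least
$$\tfrac12(\sigma-\bar\mu)\sum_t\mathbb E\|x_t\|^2\ge\tfrac12(\sigma-\bar\mu)T.$$
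The point $u=v/\bar\mu\in\mathbb B$ has expected loss $\frac12(\sigma-\bar\mu-\mu)T$. So the regret is at least $\mu T/2\gtrsim d\sqrt T$. Clipping $\xi_t$ to $[-1,1]$ changes the game with probability at most $2Te^{-1/(2\gamma)}$, which is negligible for small $c$.

**Parameters.** We may now assume $R\ge\gamma^{-4}d\sqrt T$. Set
$$K=\frac{R^2}{d^2N},\qquad q=\frac R{\delta^2B_M},\qquad p=\frac M{2N},\qquad A=\frac{\gamma R}N .$$
Then $\gamma^{-8}\le K\le d$, $M\ge R$ and $q\le1$, with $q=1$ in case (a). The first two entries of $\Phi$ give
$$\delta^2qK\le1,\qquad \sigma N\delta^2qK\le R.\tag{2}$$
In case (d), replace $q$ by $\max\{q,1/K\}$. This preserves (2), because $\sigma N\delta^2\le\delta^2B_N=R$.

**The losses.** Each of the first $N$ rounds is independently *rough* with probability $p$, and *plain* otherwise. Rough rounds have $\beta_t=b_M$ and plain rounds have $\beta_t=b_N$. In case (a), the learner is therefore not told the kind of a round. After round $N$ we use $g_t(x)=-\sigma\langle u,x\rangle$ and $\beta_t=\sigma$. Then $u$ minimizes $f_t$, so these rounds only add regret.

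Round $t\le N$ has a center $y_t$ and a signal $a_t$, defined below. Put
$$z=\frac{x-y_t}\delta,\qquad e_t=\frac{u-y_t}\delta,\qquad \tau=C\gamma^2\sqrt{q\ell},$$
where $C$ is a large universal constant, fixed before $c$. The loss $g_t(x)$ is $\xi_t$ plus the following.

| Case | Rough round | Plain round |
|---|---|---|
| (a) | $\frac Ap\,h_{a_t,e_t}(z)$ | $0$ |
| (b) | $\frac A{pq}\,h_{0,e_t}(z)$ | $-\frac A{1-p}\langle a_t,z\rangle$ |
| (c) | $\frac A{pq}\,h_{0,e_t}(z)$ | $\frac A{(1-p)\sqrt q}\,h_{\sqrt q\,a_t,\,e_t}(z)$ |
| (d) | $\frac A{pq}\,h_{0,e_t}(z)$ | $\frac A{1-p}\,h_{a_t,e_t}(z)$ |

Call the game *ideal* if every $h_{a,e}$ is replaced by $V_a$. Let $z_t=(x_t-y_t)/\delta$. Let $\chi_t=z_t$ in case (b), and $\chi_t=z_t/W(z_t)$ otherwise.

In cases (a)–(c), split the $N$ rounds into $\lceil K\rceil$ blocks of length at most $2N/K$. Draw independent vectors $v_j$, one per block, uniform on $\{\pm1/(8\sqrt{qd})\}^d$. For $t$ in block $j$, set
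$$u=\gamma^2q\delta\sum_iv_i,\qquad y_t=\gamma^2q\delta\sum_{i<j}v_i,\qquad a_t=v_j .$$

In case (d), draw $v\sim N(0,\nu I)$ with $\nu=1/(100qKd)$. Let $\bar v_t$ be its posterior mean before round $t$ of the ideal game, and set
$$u=\gamma^2qK\delta\,v,\qquad y_t=\gamma^2qK\delta\,\bar v_t,\qquad a_t=v-\bar v_t .$$
The ideal observations are affine in $v$ with Gaussian noise. So, given the past, $a_t$ is a centered Gaussian with covariance at most $\nu I$. In the real game, the adversary computes $\bar v_t$ by the same recursion, from the ideal loss values at the learner's past actions.

**Admissibility and coupling.** In the ideal game, the following hold for all $t\le N$ with probability at least $1-T^{-10}$:

- At most $M$ rounds are rough, and $|\xi_t|\le1/2$.
- $\|u\|,\|y_t\|\le1$. Indeed, by (2), each coordinate of $u$ and of $u-y_t$ is subgaussian with variance proxy $\gamma^4/d$.
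- In cases (a)–(c), $|\langle e_t,w\rangle|\le\tau\|w\|$ for $w\in\{z_t,a_t\}$. The term $\gamma^2qv_j$ of $e_t$ has norm $\gamma^2\sqrt q/8$. The remaining terms are independent of $w$, and their sum is subgaussian with variance proxy $\gamma^4qK/d\le\gamma^4q$.
- In case (d), $|\langle e_t,z_t\rangle|\le\tau\|z_t\|$, since the conditional covariance of $e_t$ is at most $\gamma^4qI$. Also $\|a_t\|^2\le1/(64qK)\le1/64$, by chi-squared concentration and $d\ge\gamma^{-8}$.

On this event $|\langle a_t,e_t\rangle|\le1/2$, so Lemma 1 applies to every $h$ in the table. The coefficient of $h$ is at most $2\gamma\min\{\beta_t\delta^2,\delta\}$. For rough rounds this follows from the definition of $q$, and for plain rounds it is the hypothesis of (c) or (d). The affine loss in (b) has slope at most $\gamma\sqrt{RB_M}/N\le\gamma$.

Thus $g_t$ is $\beta_t$-smooth and $4\gamma$-Lipschitz, and $g_t(y_t)=\xi_t$. So the losses are admissible. Whenever a prescribed loss is undefined or inadmissible, the real adversary uses $g_t=0$ and $\beta_t=\sigma$. If $u\notin\mathbb B$, we compare with the origin instead.

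By Lemma 1 and induction on $t$, the real and ideal games have the same actions and feedback on this event. All sums below have second moments $O(T^2)$, so its complement contributes $O(1)$.

**The regret.** Averaging over the kind of round, the learner's ideal loss is at least $\frac Aq(W(z_t)-1)-A\langle a_t,\chi_t\rangle$. The comparator's loss is at most $-A\langle a_t,e_t\rangle+32A\tau^2/q+\frac\sigma2\|u\|^2$. By (2), the last two terms sum to $O(\gamma^4R)$ in expectation. The regret is therefore at least
$$A\sum_{t\le N}\mathbb E\Big[\frac{W(z_t)-1}q-\langle a_t,\chi_t\rangle+\langle a_t,e_t\rangle\Big]-O(\gamma^4R).\tag{3}$$
We will use $W(z_t)-1\ge\|\chi_t\|^2/4$. In case (b) this holds when $\|y_t\|\le1$, and otherwise it always holds.

*Cases (a)–(c).* Here $\mathbb E\langle a_t,e_t\rangle=\gamma^2/64$. Condition on everything before block $j$, including $v_1,\dots,v_{j-1}$. This fixes the center of the block. Blocks with $\|y_t\|>1$ contribute $O(1)$ in total, so assume $\|y_t\|\le1$.

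Lemma 2 applies to $v_j$ with $\kappa=O(A/\sqrt\gamma)$. In cases (b) and (c), this is the KL divergence between Gaussians. In case (a), the observation has density $(1-p)\phi_0+p\phi_m$, where $\phi_m$ is the $N(m,\gamma)$ density and $|m|\le8\gamma\le\sqrt\gamma$. For such $m$ we have $\int(\partial_m\phi_m)^2/\phi_0\le6/\gamma$. Bounding KL by chi-squared divergence gives
$$\mathrm{KL}\le\frac{p^2}{1-p}\int\frac{(\phi_m-\phi_{m'})^2}{\phi_0}\le\frac{12p^2(m-m')^2}\gamma=\frac{12A^2}\gamma\langle v_j-v_j',\chi_t\rangle^2 .$$
The block length $n$ satisfies $A\sqrt n\le\sqrt2\gamma d$. Hence, within the block,
$$\sum_t\mathbb E\langle a_t,\chi_t\rangle\le O(\sqrt\gamma/q)\sum_t\mathbb E\|\chi_t\|^2.$$
For small $c$, the first two terms of (3) thus have a nonnegative sum.

*Case (d).* Here $\mathbb E\langle a_t,\chi_t\rangle=0$ and $\langle a_t,e_t\rangle=\gamma^2qK\|a_t\|^2$. Round $t$ lowers the trace of the posterior covariance by at most $4A^2\nu^2\|\chi_t\|^2/\gamma$. Let $\mathcal S=\sum_t\mathbb E\|\chi_t\|^2$. Since $NA^2=\gamma^2Kd^2$,
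$$\sum_t\mathbb E\langle a_t,e_t\rangle\ge N\gamma^2qK\Big(d\nu-\frac{4A^2\nu^2\mathcal S}\gamma\Big)\ge\frac{N\gamma^2}{100}-\frac{\gamma^3\mathcal S}q .$$
The first term of (3) pays for the last term here.

In every case the regret is at least $\gamma^3R/100-O(\gamma^4R)\gtrsim R$. ∎

### A.4 Proof of the Lower Bounds in Theorem 4

Fix $\delta$, and let $R>0$ be the minimum in the definition of $\Psi(P,M,N)$. Decrease $\delta$ until $\delta^2B_P(\delta)=R$. This preserves $R\le\Phi(N,B_M(\delta))$.

If $P=M$, case (a) of Lemma 3 gives the early and never bounds. If $P=N$, case (d) gives the late bound, after replacing $M$ by $N$ when $B_M<B_N$.

Finally, let $R=\Phi(T,B_M(1))$. If $R\le B_M(1)$, use case (b) with $N=T$. Otherwise $R^3\le d^2TR$, so $R\le d\sqrt T$. ∎

### A.5 Proofs for Implications of Theorem 4

In Corollaries 5 and 6, $B_n(\delta)=n/\delta$ for $n\le M$. Every term $\Psi(\cdot,\cdot,N)$ with $N\le M$ is at most $d^{3/2}\sqrt M\le d\sqrt T$.

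*Corollary 5.* Here $B_n=0$ for $n>M$. This leaves only $\Phi(T,M)$ in the late rate and $\Psi(M,M,T)$ in the never rate. For the latter, balance $M\delta$ against $(d^2TM/\delta)^{1/3}$.

*Corollary 6.* Here $B_n=n$ for $n>M$, and $\Phi(N,B)\le d\sqrt T$ whenever $B\le T$. This leaves only $\Psi(T,M,T)$ in the late rate and $\Psi(M,M,T)$ in the never rate. The first entry of $\Phi$ is irrelevant, because $(d^2TB)^{1/3}\ge\min\{T,d\sqrt B\}$. Balancing $d\sqrt{M/\delta}$ against $T\delta^2$ and against $M\delta$ gives the two rates.

For the oblivious bound, take $\delta^{7/2}=dM^{3/2}/T^2$, which gives $\delta\le M/T$. Then
$$\frac{\delta^2B_T^2}{B_M}=d\sqrt{B_M}=(d^3MT)^{2/7}\le\delta^2B_M,$$
so case (c) of Lemma 3 applies with $N=T$.

*Corollary 7.* Here $B_n(\delta)=nb_n$, and $\max_n nb_n\asymp\sum_nb_n$. Every term $\Psi(M,M,T)$ is at most $\Phi(T,B_M(1))$, which an oblivious adversary forces in the late model. ∎

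## B Omitted Details for Section 4

Let $\varepsilon=(2T)^{-10}$. Let $\mathcal U\subset(1-\varepsilon)\mathbb B$ be a $2\varepsilon$-net of $\mathbb B$ with $\ln|\mathcal U|=O(d\ell)$, and let $[x]$ be a point of $\mathcal U$ nearest to $x$.

### B.1 Two Auxiliary Lemmas

For a distribution on $\mathcal U$ with mean $y$ and covariance $\Sigma$, define
$$S=\Sigma+\varepsilon^2I,\qquad\varphi=1-\|y\|^2,\qquad D=I/\varphi+yy^\top/\varphi^2 .$$
Expanding $\|x\|^2$ shows that $\|x-y\|_D\le1/3$ implies $x\in\mathbb B$.

**Lemma 9.** *Up to a remainder of mass $\varepsilon$, every distribution on $\mathcal U$ is a mixture of $O(\ell)$ distributions, each of which satisfies $\|u-y\|_{S^{-1}}^2=O(d\ell)$ and $\|u-y\|_D=O(\ell)$ on its support.*

*Proof.* It suffices to find one such piece of weight at least $1/2$, and then repeat on the rest. Among nonzero measures $\nu$ dominated by the distribution, minimize
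$$\ln\det S+d\ln\varphi-\Lambda\ln\nu(\mathcal U),$$
where $S$ and $\varphi$ belong to the normalization of $\nu$. The first two terms range over an interval of length $O(d\ell)$. So for a suitable $\Lambda=O(d\ell)$, a minimizer exists and has mass at least $1/2$.

At a support point $u$, the derivative with respect to $\nu(u)$ is nonpositive. With $\psi=1-\langle y,u\rangle\ge0$, this says
$$\|u-y\|^2_{S^{-1}}-\operatorname{tr}(S^{-1}\Sigma)+2d(\psi/\varphi-1)\le\Lambda .$$
Hence $\|u-y\|^2_{S^{-1}}=O(d\ell)$ and $\psi/\varphi=O(\ell)$. To finish, use $\|u-y\|^2\le2\psi$ and $\langle y,u-y\rangle=\varphi-\psi$. ∎

For a Lipschitz function $g$ and $\Gamma\succ0$, let $\hat g(x)=\mathbb Eg(x+\Gamma^{1/2}Z)$ with $Z\sim N(0,I)$. Let $H=\nabla^2\hat g$, and define the linear functional
$$\mathcal L_{u,x}[g]=\hat g(x)+\langle\nabla\hat g(x),u-x\rangle-\operatorname{tr}(H(x)\Gamma).$$

**Lemma 10.** *Let $\rho=\|x-y\|_{\Gamma^{-1}}\le1$.*

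1. *If $g$ is convex, then $g(u)\ge\mathcal L_{u,x}[g]$.*
2. *$|\mathcal L_{u,x}[g]|\le O(\|u-y\|_{\Gamma^{-1}}+\sqrt d)\,\|g\|_{L^2(N(y,\Gamma))}$.*
3. *If $g$ is convex and $1$-Lipschitz, then $H(x)\preceq2H(y)+3\cdot2^{-1/\rho}\|\Gamma^{-1/2}\|\,I$.*

*Proof.* Let $X=x+\Gamma^{1/2}Z$. Stein's identity gives $\operatorname{tr}(H(x)\Gamma)=\mathbb E\langle\nabla g(X),X-x\rangle$. So $\mathcal L_{u,x}[g]$ is the average value at $u$ of the tangent plane of $g$ at $X$. This proves part 1.

Integration by parts gives
$$\mathcal L_{u,x}[g]=\mathbb E\big[g(X)\big(1+\langle Z,\Gamma^{-1/2}(u-x)\rangle+d-\|Z\|^2\big)\big].$$
The factor multiplying $g(X)$ has $L^4$ norm $O(\|u-y\|_{\Gamma^{-1}}+\sqrt d)$. Let $\phi_x$ be the density of $N(x,\Gamma)$. Since $\rho\le1$, the ratio $\phi_x/\phi_y$ has bounded second moment under $\phi_x$. Two applications of Cauchy–Schwarz prove part 2.

For part 3, apply $w\le2+w(w/2)^s$ with $w=\phi_x/\phi_y$ and $s=1/\rho$. This gives
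$$\phi_x\le2\phi_y+2^{-s}e^{s(s+1)\rho^2/2}\phi_{x+s(x-y)}.$$
Integrate against the positive semidefinite Hessian measure of $g$. By Stein's identity, $\|H\|\le\|\Gamma^{-1/2}\|$ everywhere, and the claim follows. ∎

### B.2 Proof of Lemma 8

Assume $R\le T$, since the regret is always $O(T)$. We omit errors of size $O(1/T)$ per round.

**Bayesian reduction.** Restrict actions and comparators to $\mathcal U$. Let the learner keep only the label and a random sign with mean $g_t(x_t)/2$. It then has finitely many deterministic strategies. By the minimax theorem, it suffices to bound the expected regret under a known, finitely supported prior on pairs of an adversary and a comparator $u$.

Fix a round and condition on the history. Let
$$g_{u,i}=\mathbb E[g_t\mathbf 1\{i_t=i\}\mid u],\qquad \pi_{u,i}=\Pr(i_t=i\mid u),$$
and let $\bar g_i,\bar\pi_i$ be their posterior averages. Let $\mathcal I$ be the mutual information between $u$ and this round's observation, given the action. Over all rounds, the expectations of $\mathcal I$ sum to at most $\ln|\mathcal U|\lesssim d$, and those of $\bar\pi_i$ sum to at most $4N_i$.

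**The strategy.** Decompose the posterior of $u$ by Lemma 9. Select each piece with probability equal to its weight, and play arbitrarily on the remainder. For a piece with weight $\alpha$ and parameters $y,S,D$, put
$$\theta=Cd\ell^3,\qquad\Gamma_0=S/\theta,\qquad\Gamma_i=(\alpha\delta_i^{-2}I+D)^{-1}/\theta\quad(i\ge1),$$
where $C$ is a large constant. Let $q_0=\mathbf 1\{N_0>0\}$. For each $i\ge0$, with probability $q_i/(J+1)$, play $[X_i]$ where $X_i\sim N(y,\Gamma_i)$. Otherwise play $[y]$. If $N_0=0$, all terms with label $0$ below vanish.

Lemma 9 gives $\operatorname{tr}(\Gamma_iD)=O(1/(C\ell))$ for all $i$. Hence $X_i\in\mathbb B$ except with probability $\varepsilon^4$, and rounding has a negligible effect.

Fix a piece, write $\mathbb E'$ for the average over $u$ drawn from it, and let $r^2=\operatorname{tr}\Sigma$. Define $\Delta_{u,i}^2=\mathbb E_{X_i}\big(g_{u,i}([X_i])-\bar g_i([X_i])\big)^2$.

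**Information.** At any action $x$, inequality (1) and Cauchy–Schwarz give
$$(g_{u,i}(x)-\bar g_i(x))^2\le8(\pi_{u,i}+\bar\pi_i)\,\mathrm{KL}_{u,x},$$
where $\mathrm{KL}_{u,x}$ compares the law of the observation given $u$ with its marginal law. The piece has weight $\alpha$ both in the posterior and in the strategy, so
$$\alpha^2q_i\,\mathbb E'\big[\Delta_{u,i}^2/(\pi_{u,i}+\bar\pi_i)\big]\lesssim\mathcal I.$$
If $\pi_{u,i}>2\bar\pi_i$, then
$$\Delta_{u,i}\le2(\pi_{u,i}+\bar\pi_i)\le18\frac{(\pi_{u,i}-\bar\pi_i)^2}{\pi_{u,i}+\bar\pi_i}.$$
By (1) applied to the label alone, the right side has posterior mean $O(\mathcal I)$. For the other $u$, we have $\pi_{u,i}+\bar\pi_i\le3\bar\pi_i$. Consequently,
$$\alpha\,\mathbb E'\Delta_{u,i}\lesssim\sqrt{\bar\pi_i\mathcal I/q_i}+\mathcal I,\qquad\alpha^2\,\mathbb E'\Delta_{u,i}^2\lesssim\mathcal I/q_i.\tag{4}$$

**The comparator on labels $i\ge1$.** Apply Lemma 10 with $\Gamma_i$ and $x=y$, using part 1 for $g_{u,i}$ and part 2 for $g_{u,i}-\bar g_i$. Since $\operatorname{tr}\Gamma_i\le\delta_i^2/\alpha$, we have $\mathbb E_{X_i}\langle\nabla g_t(X_i),X_i-y\rangle\le\omega_t(\delta_i)/\alpha$. As $\mathbb E'u=y$, it follows that
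$$\mathbb E'g_{u,i}(u)\ge\bar g_i(y)-\alpha^{-1}\mathbb E[\omega_t(\delta_i)\mathbf 1\{i_t=i\}]-\mathrm{err}_i,\tag{5}$$
where, by Lemma 9,
$$\mathrm{err}_i\lesssim\sqrt d\;\mathbb E'\big[(1+\sqrt\alpha\,\|u-y\|/\delta_i)\Delta_{u,i}\big].$$

**The comparator on label $0$.** Use $\Gamma_0$ and $x=y+\lambda(u-y)$, with $\lambda=8/\theta$. By Lemma 9, $\|x-y\|_{\Gamma_0^{-1}}=O(1/(\sqrt C\ell))$. Let $\hat g$ and $H$ refer to $\bar g_0$. Part 3 of Lemma 10, used in both directions, shows that $H$ stays between $H(y)/2$ and $2H(y)$ on the segment $[y,x]$, up to negligible error. Therefore
$$\mathcal L_{u,x}[\bar g_0]\ge\hat g(y)+\langle\nabla\hat g(y),u-y\rangle+\tfrac\lambda4\|u-y\|_{H(y)}^2-2\operatorname{tr}(H(y)\Gamma_0).$$
Under $\mathbb E'$, the linear term vanishes. The last two terms leave $-2\varepsilon^2\operatorname{tr}H(y)/\theta$, which is negligible because $\|H\|\le\sqrt\theta/\varepsilon$. Since $\|u-y\|_{\Gamma_0^{-1}}\lesssim d$, parts 1 and 2 give
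$$\mathbb E'g_{u,0}(u)\ge\mathbb E\bar g_0(X_0)-\mathrm{err}_0,\qquad\mathrm{err}_0\lesssim d\,\mathbb E'\Delta_{u,0}.\tag{6}$$

**The learner.** Compared with playing $y$, playing $X_i$ with $i\ge1$ raises the mean of $f_t$ by at most $2\omega_t(\delta_i)/\alpha$. The cost of $X_0$ for $g_t$ on label $0$ is already covered by (6). Up to negligible error, $\operatorname{tr}\Gamma_0\le r^2/(8d)$. So by assumption 3, its cost on the other labels is at most $\omega_t(\delta_{i_t})+\sigma r^2/8$. It also adds at most $\sigma r^2/16$ to the quadratic term.

The comparator's quadratic term exceeds that of $y$ by $\sigma r^2/2$ on average. With (5) and (6), the contribution of the piece to the round's regret is thus at most
$$2\sum_{i\ge1}\mathbb E\big[(\mathbf 1\{i_t=i\}+q_i)\,\omega_t(\delta_i)\big]+\sum_{i\ge0}\alpha\,\mathrm{err}_i-\frac{\alpha\sigma r^2}4.\tag{7}$$

**Summing over rounds.** There are $O(\ell)$ pieces and labels. The first term of (7) sums to $\lesssim R$ by assumption 1. By (4) and Cauchy–Schwarz, the errors for label $0$ sum to $\lesssim d\sqrt{dN_0}+d^2\lesssim R$. For $i\ge1$, assumption 2 leaves two cases.

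If $d^2/(q_i\delta_i^2)\le R^2/N_i$, use $\|u-y\|\le2$ and $N_i\ge d$. The errors sum to
$$\lesssim\frac{\sqrt d}{\delta_i}\Big(\sqrt{dN_i/q_i}+d\Big)\lesssim R.$$

Otherwise $d^2/(q_i\delta_i^2)\le\sigma R$, and hence $d^2N_i/q_i\le R^2$. So the part of $\mathrm{err}_i$ without $\|u-y\|$ sums to $\lesssim R$ in the same way. By (4), the other part contributes $\lesssim\sqrt{\alpha r^2d\,\mathcal I/(q_i\delta_i^2)}$ to (7). Subtracting a share $\alpha\sigma r^2/(4J)$ of the negative term leaves $\lesssim d\,\mathcal I/(\sigma q_i\delta_i^2)$. This sums to $\lesssim d^2/(\sigma q_i\delta_i^2)\le R$. ∎

### B.3 Proof of the Upper Bounds in Theorem 4

In each model, let $R$ be twice the claimed rate. Put $B^*(\delta)=\max_MB_M(\delta)$, so that $\sum_t\omega_t(\delta)\lesssim\delta^2B^*(\delta)$. If $d^3T\le R^2$, give every round label $0$ and apply Lemma 8. Assume from now on that $d^3T>R^2$.

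**Never.** Give every round label $1$, with $N_0=0$, $N_1=T$ and $q_1=1$. Let $\delta\le1$ be the largest value with $\delta^2B^*(\delta)\le R$. Then assumption 1 holds, and $\sigma T\delta^2\le R$.If $\delta=1$, the rest of assumption 2 follows from $R\ge d\sqrt T$. Otherwise $\delta^2B_M(\delta)=R$ for some $M$. Then $\Psi(M,M,T)<R$ forces $\Phi(T,R/\delta^2)<R$, which gives assumption 2.

**Late.** Assign round $t$ to class $N$, where $N\le T$ is the largest power of two with $b_N\ge\beta_t$. Class $N$ has at most $2N$ rounds. Merge the classes with $d^3N\le R^2$ into label $0$, with $N_0=R^2/d^3$. Every other class has $N>R^2/d^3\ge d$ and gets its own label, with $N_i=N$.

For such a class, let $\delta\le1$ be the largest value with $\delta^2B_N(\delta)\le R$, and set
$$\bar B=\max\{B^*(\delta),R/\delta^2\},\qquad q=\frac R{\delta^2\bar B}.$$
Then assumption 1 holds, and $\sigma N\delta^2\le R$. We claim that $\Phi(N,\bar B)\le R$.

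- If $\delta=1$, this follows from $R\ge d\sqrt T$ and $R\ge\Phi(T,B^*(1))$.
- If $\delta<1$, then $\delta^2B_N(\delta)=R$ and $\bar B=B_M(\delta)\ge B_N(\delta)$ for some $M$. Use $\Psi(N,M,N)<R$ when $M\le N$, and $\Psi(M,M,M)<R$ when $M>N$.

Since $d^{3/2}\sqrt N>R$, the claim says that $d^2/(q\delta^2)=d^2\bar B/R\le\max\{R^2/N,\sigma R\}$. This completes assumption 2.

If the maximum is $R^2/N$, then $\delta\ge1/\sqrt d$ and assumption 3 is immediate. Otherwise $1/\delta^2\le\sigma R/d^2$. Rounds of the class have $\omega_t(\delta)\le R/N$, so
$$\omega_t(r/\sqrt d)\le\omega_t(\delta)\Big(1+\frac{r^2}{d\delta^2}\Big)\le\omega_t(\delta)+\frac{R^2}{d^3N}\,\sigma r^2\le\omega_t(\delta)+\sigma r^2 .$$
So Lemma 8 applies.

**Early.** Use the same classes, without merging. For class $N$, run a separate copy of the learner for the never model, with horizon $2N$ and constant profile $b_N$. For the analysis, pad a short class with $g_t(x)=-\sigma\langle u,x\rangle$, which can only increase the regret against $u$.

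If $2N\ge d^2$, this copy has regret $\lesssim d\sqrt N+\Psi(N,N,N)$. If $2N<d^2$, any strategy has regret $O(d^2)=O(d\sqrt T)$. Summing over the $O(\ell)$ classes completes the proof. ∎
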